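# THE CRITICAL ORDER OF WEAK CONJUGATE DUALITY FOR LIPSCHITZ VECTOR PROBLEMS AT ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak conjugate duality for nonconvex vector optimization rests on a stability hypothesis. We study how much stability holds automatically. Consider problems on $[0,1]^n$ with Lipschitz data, $q$ equality constraints, $m$ inequality constraints, and a $p$-dimensional objective space ordered by a closed, convex, pointed cone with nonempty interior. Replace the norm in the dual problem by its power of order $\alpha\in(0,1]$. We find an explicit threshold $1/\kappa$. If $\alpha<1/\kappa$, one dual variable attains the whole primal infimum at almost every feasible right-hand side. If $\alpha>1/\kappa$, attainment fails on a set of positive measure for some problem with $C^1$ data. For one equality and at least one inequality, $\kappa=\max\{n,(n-1)\min\{n-1,p\}\}$. For $2\le q<n$, no modulus of continuity suffices. We also obtain the critical exponents of almost everywhere error bounds for Lipschitz systems. The case $\alpha=1/\kappa$ is not decided in general. For inequality systems with $n\ge2$, however, a modulus $\psi$ gives an almost everywhere error bound for every system if and only if $\int_0^1\psi(r)^{-n}dr<\infty$.

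**Key words:** weak conjugate duality, weak subdifferential, stability, error bound, nonconvex vector optimization

**Mathematics Subject Classification:** 90C46, 90C29, 90C31, 49N15, 49J52

## 1 Introduction

Conjugate duality attaches a dual problem to a family of perturbations of a primal problem. Tanino [16, 17] developed it for convex vector problems by means of the supremum of a set. For nonconvex scalar problems, Azimov and Gasimov [1] replaced supporting hyperplanes by supporting cones. Küçük, Atasever Güvenç and Küçük [12] combined these ideas with a vectorial norm. They proved strong duality for *stable* problems, that is, problems whose value map has a weak subgradient at every point of the primal infimum. They also gave Lipschitz-type conditions for stability.

The Fenchel perturbation used in [12] leaves the feasible set inside the dual objective. To remove the constraints from it, one perturbs their right-hand sides. The value map may then be discontinuous even for smooth data, so stability becomes a real restriction. It is closely related to calmness and exact penalization. Huang, Teo and Yang [9] proved that these two properties, taken with a given order, are equivalent for vector problems. García-Castaño and Melguizo-Padial [8] recently derived scalar duality of this kind from error bounds.

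Several results guarantee such properties for most right-hand sides. Clarke [5] proved that scalar problems with inequality constraints are calm almost everywhere, and Burke [4] obtained calmness of scalar problems on a dense set. Constraint qualifications hold almost everywhere for sufficiently smooth data [15] and for definable data [3, 10]. Analytic systems have Hölder error bounds on compact sets [13]. None of these results covers general Lipschitz vector problems, and Sard's theorem already fails for $C^1$ functions of two variables [18]. The results available at low smoothness [7, 19] estimate the size of critical sets and values, rather than the distance to the feasible set.

In this article we find the order of stability that every Lipschitz problem on $[0,1]^n$ has at almost every feasible right-hand side. For $p$ objectives, $q$ equalities and $m$ inequalities, put

$$
\kappa=\kappa(n,p,q,m)=
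\begin{cases}
\min\{n,p\}, & q=0,\\
n, & q=1,\ m=0,\\
\max\{n,\ (n-1)\min\{n-1,p\}\}, & q=1,\ m\ge1,\\
\infty, & 2\le q<n,\\
1, & q\ge n.
\end{cases}
\tag{1.1}
$$

The overlapping cases agree, and $p=\infty$ is allowed. We prove that every order $0<\alpha<1/\kappa$ gives strong duality with a single dual solution at almost every feasible right-hand side. For every order $1/\kappa<\alpha\le1$ we construct a $C^1$ problem that is unstable on a set of positive measure.

The third line of (1.1) is the central case. The losses caused by an equality and an inequality can multiply. With ten variables and three objectives, the threshold is $1/3$ for inequalities alone, $1/10$ for one equality alone, and $1/27$ for both. With a second equality, no positive order suffices. For error bounds of Lipschitz systems with one equality and at least one inequality, the critical exponent is $1/(n-1)^2$ when $n\ge3$.

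Our covering estimates are in the spirit of Yomdin [19], and the use of monotonicity in the right-hand side goes back to Clarke [5]. The examples use digit expansions, as in Whitney [18], and the nested cube construction of Kaufman [11].

Section 2 introduces the dual problem and two tests for stability. Section 3 proves error bounds, and Section 4 constructs $C^1$ maps with prescribed images. Section 5 contains the duality theorem, its sharpness and their consequences. Section 6 gives an exact integral test for inequality systems.

## 2 Mathematical Preliminaries

In this section we fix notation and extend the dual problem of [12] to general augmenting terms.

Let $Y\ne\{0\}$ be a real normed space of dimension $p\le\infty$. Let $C\subset Y$ be a closed, convex, pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$, scaled so that
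$$y\le\|y\|e\qquad\text{for all }y\in Y.\tag{2.1}$$
Coordinate spaces and products carry the maximum norm. We put $\mathbf 1=(1,\dots,1)$ and write $|E|$ for outer Lebesgue measure. The letter $K$ denotes constants that may change from line to line but do not depend on the scale parameters.

**Definition 2.1** ([17]). For $M\subset Y$, let $A(M)=M+\operatorname{int}C$ and $B(M)=M-\operatorname{int}C$. Then
$$\operatorname{Inf}M=\{y\notin A(M):\ y+\operatorname{int}C\subset A(M)\},\qquad \operatorname{Sup}M=-\operatorname{Inf}(-M).$$
By convention, $\operatorname{Inf}\emptyset=\{+\infty\}$, and $\operatorname{Inf}M=\{-\infty\}$ if $A(M)=Y$. The value $-\infty$ does not affect a supremum.

If $\emptyset\ne A(M)\ne Y$, then $A(\operatorname{Inf}M)=A(M)$, and the sets $A(M)$, $\operatorname{Inf}M$, $B(\operatorname{Inf}M)$ partition $Y$ [16, 17]. It follows that $\operatorname{Sup}\operatorname{Inf}M=\operatorname{Inf}M$.

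Let $S=[0,1]^n$ and $Z=\mathbb R^q\times\mathbb R^m$, where $q+m\ge1$. Given $f:S\to Y$, $h:S\to\mathbb R^q$, $g:S\to\mathbb R^m$ and a *level* $z=(a,b)\in Z$, consider
$$(VOP_z)\qquad \text{minimize } f(x)\quad\text{s.t.}\quad x\in G(z):=\{x\in S:\ h(x)=a,\ g(x)\le b\}.$$
The objective $f$ is always Lipschitz. The problem is called Lipschitz, or $C^1$, if all three maps are. A level is *feasible* if $G(z)\ne\emptyset$. The value map is $\phi(z)=\operatorname{Inf}f(G(z))$, and the residual is
$$\rho(x,z)=\max\{\|h(x)-a\|,\|(g(x)-b)_+\|\}=\min\{\|u\|:\ x\in G(z+u)\}.$$

A *modulus* is a continuous, strictly increasing function $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$. For a feasible level $z$ and $(V,c)\in L(Z,Y)\times\mathbb R_+$, put
$$E(V,c)=\{f(x)-V(u)+c\psi(\|u\|)e:\ u\in Z,\ x\in G(z+u)\},\qquad \Theta(V,c)=\operatorname{Inf}E(V,c).$$
The dual problem asks for the set
$$\operatorname{Sup}(D_z^\psi)=\operatorname{Sup}\bigcup_{(V,c)}\Theta(V,c).$$

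**Definition 2.2.** A pair $(V,c)$ is a *weak $\psi$-subgradient* of $\phi$ at $(z,y)$, where $y\in\phi(z)$, if no element $y'$ of $E(V,c)$ satisfies $y'<y$. The problem $(VOP_z)$ is *$\psi$-stable* if every $y\in\phi(z)$ has such a pair. It is *uniformly $\psi$-stable* if one pair $(0,c)$ serves for all $y\in\phi(z)$. For $\psi(r)=r^\alpha$ we speak of *order $\alpha$*.

At order one, the dual problem, the subgradients and stability are those of [12] for the vectorial norm $\|u\|e$. Lemma 2.3 identifies stability with dual attainment and gives a sufficient condition for it.

**Lemma 2.3.** *Let $z$ be feasible.*

*i) A pair $(V,c)$ is a weak $\psi$-subgradient at $(z,y)$, where $y\in\phi(z)$, if and only if $y\in\Theta(V,c)$.*

*ii) Suppose that for each $x\in S$ there is $x'\in G(z)$ with*
$$f(x')\le f(x)+c\psi(\rho(x,z))e.\tag{2.2}$$
*Then $(VOP_z)$ is uniformly $\psi$-stable, and $\phi(z)=\Theta(0,c)=\operatorname{Sup}(D_z^\psi)$.*

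*iii) If $\operatorname{dist}(f(x),f(G(z)))\le c_0\psi(\rho(x,z))$ on $S$, then the hypothesis of ii) holds for every $c>c_0$.*

*Proof.* Put $P=A(f(G(z)))$. Taking $u=0$ shows that $P\subset A(E(V,c))$. Hence $y+\operatorname{int}C\subset A(E(V,c))$ for all $y\in\phi(z)$, which gives i).

Under (2.2) we have $A(E(0,c))=P$, so $\Theta(0,c)=\phi(z)$. No dual value lies in $P$, so every finite dual value lies in $\phi(z)\cup B(\phi(z))$. Thus the union of the dual values has the same points below it as $\phi(z)$. Its supremum is therefore $\operatorname{Sup}\phi(z)=\phi(z)$. This proves ii).

For iii), take $x'=x$ if $\rho(x,z)=0$. Otherwise choose $x'\in G(z)$ with $\|f(x')-f(x)\|\le c\psi(\rho(x,z))$ and apply (2.1). ∎

A point $y\in f(G(z))$ is an *efficient value* if no other point of $f(G(z))$ is $\le y$. Efficient values belong to $\phi(z)$. Lemma 2.4 is our test for instability.

**Lemma 2.4.** *Let $y$ be an efficient value of $(VOP_z)$. Suppose that $x_k\in G(z+u_k)$ and $t_k>0$ satisfy*
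$$f(x_k)\le y-t_ke,\qquad \big(\|u_k\|+\psi(\|u_k\|)\big)/t_k\to0.$$
*Then $\phi$ has no weak $\psi$-subgradient at $(z,y)$.*

*Proof.* For any $(V,c)$ and all large $k$, (2.1) gives
$$f(x_k)-V(u_k)+c\psi(\|u_k\|)e\le y-\big(t_k-\|V\|\,\|u_k\|-c\psi(\|u_k\|)\big)e<y.\qquad∎$$

## 3 Error Bounds at Almost Every Level

In this section $f$, $h$ and $g$ have Lipschitz constant $L>0$. We first estimate the set of levels at which a nearly feasible point has a value far from all feasible values. The distance to the empty set is $+\infty$.

**Lemma 3.1.** *Assume that $q=0$, or that $q=1$ and $n\ge2$. Let $\gamma>\kappa$ and $R>0$. Let $\Omega_k$ be the set of $z\in[-R,R]^{q+m}$ for which some $x\in S$ satisfies*
$$\rho(x,z)\le2^{-k\gamma},\qquad \operatorname{dist}(f(x),f(G(z)))>2L\,2^{-k}.$$
*Then $\sum_k|\Omega_k|<\infty$.*

*Proof.* Put $t=2^{-k}$ and $r=t^\gamma$. We group the closed dyadic cubes of side $t$ in $S$ into *blocks* $S_i$ with $\operatorname{diam}f(S_i)\le2Lt$. There are two ways to do this.

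(G1) Each cube is a block. This gives $t^{-n}$ blocks.

(G2) If $p<\infty$, partition $f(S)$ into at most $Kt^{-p}$ sets of diameter at most $Lt$. Group the cubes according to the set containing the image of their centre.

Let $\Omega^i$ be the set of $z\in[-R,R]^{q+m}$ such that $S_i$ contains a point with residual at most $r$ but no point of $G(z)$. It is a difference of closed sets, and $\Omega_k\subset\bigcup_i\Omega^i$.

If $m\ge2$, write $b=\zeta+s\mathbf 1$ with $\zeta_m=0$. For fixed $\zeta$, the inequalities become the single inequality $\max_j(g_j-\zeta_j)\le s$, with the same residual and the same Lipschitz constant. The estimates below depend on $g$ only through $L$. By Fubini's theorem we may therefore assume $m\le1$.

*Case 1: $q=0$, $m=1$.* The set $\Omega^i$ lies in $[\min_{S_i}g-r,\ \min_{S_i}g)$. The better of the two groupings gives $\sum_i|\Omega^i|\le Kt^{\gamma-\min\{n,p\}}$.

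*Case 2: $q=1$, $m=0$.* For every cube $Q\subset S$, the set $h(Q)$ is a compact interval. Hence
$$|\{a:\ 0<\operatorname{dist}(a,h(Q))\le r\}|=2r.\tag{3.1}$$
With (G1) we obtain $\sum_i|\Omega^i|\le2t^{\gamma-n}$.

*Case 3: $q=m=1$.* Put $d=\min\{n-1,p\}$. Use (G1) if $d=n-1$, and (G2) otherwise. Let $I_i=\{a:\operatorname{dist}(a,h(S_i))\le r\}$. Then $|I_i|\le(L+2)t$ under (G1), and $|I_i|\le L+2$ under (G2). In both cases
$$\sum_i|I_i|\le Kt^{-d}.\tag{3.2}$$
For $a\in I_i$ define the lower semicontinuous functions
$$v_i(a)=\min\{g(x):x\in S_i,\ h(x)=a\},\qquad \tilde v_i(a)=\min\{g(x):x\in S_i,\ |h(x)-a|\le r\},$$
and put $\Delta_i=v_i-\tilde v_i\in[0,\infty]$. If $(a,b)\in\Omega^i$, then $a\in I_i$ and $\tilde v_i(a)-r\le b<v_i(a)$. Thus
$$|\Omega^i|\le\int_{I_i}\min\{\Delta_i(a)+r,\,2R\}\,da.\tag{3.3}$$

Let $\delta\le t$ be a power of $2$, and suppose that $\Delta_i(a)>L\delta$. Among the dyadic subcubes of side $\delta$ of the block $S_i$, take a cube $Q$ that contains a minimizer for $\tilde v_i(a)$. Then $\operatorname{dist}(a,h(Q))\le r$. Moreover $a\notin h(Q)$, since otherwise $v_i(a)\le\tilde v_i(a)+L\delta$. All blocks together contain $\delta^{-n}$ such cubes, so (3.1) gives
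$$\sum_i|\{a\in I_i:\ \Delta_i(a)>L\delta\}|\le2r\delta^{-n}.\tag{3.4}$$

Since $\gamma>d(n-1)$, we can choose $\sigma$ with $d<\sigma<\gamma/(n-1)$. Let $\delta_0$ be the power of $2$ in $(t^\sigma/2,t^\sigma]$. Summing over powers $\delta$ of $2$, we have
$$\min\{\Delta_i+r,2R\}\le r+L\delta_0+\sum_{\delta_0\le\delta<t}2L\delta\,1_{\{\Delta_i>L\delta\}}+2R\,1_{\{\Delta_i>Lt\}}.$$
Now (3.2)–(3.4) and $n\ge2$ yield
$$\sum_i|\Omega^i|\le K\big(t^{-d}(r+\delta_0)+r\delta_0^{1-n}+rt^{-n}\big)\le K\big(t^{\sigma-d}+t^{\gamma-\sigma(n-1)}+t^{\gamma-n}\big).$$

In all three cases the exponents of $t=2^{-k}$ are positive, so the series converges. ∎

Proposition 3.2 converts this estimate into an error bound in the objective space.

**Proposition 3.2.** *Assume that $q=0$, or that $q=1$ and $n\ge2$. Let $0<\alpha<1/\kappa$. For almost every feasible level $z$ there is $c$ such that*
$$\operatorname{dist}(f(x),f(G(z)))\le c\,\rho(x,z)^\alpha\qquad\text{for all }x\in S.$$

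*Proof.* Apply Lemma 3.1 with $\gamma=1/\alpha$ and $R\in\mathbb N$. By the Borel–Cantelli lemma, for almost every $z\in[-R,R]^{q+m}$ there is $k_0$ with $z\notin\Omega_k$ for all $k\ge k_0$. Let such a level be feasible, and write $\rho=\rho(x,z)$.

If $0<\rho\le2^{-k_0\gamma}$, choose $k\ge k_0$ with $2^{-(k+1)\gamma}<\rho\le2^{-k\gamma}$. The distance is then at most $2L2^{-k}\le4L\rho^\alpha$. If $\rho>2^{-k_0\gamma}$, it is at most $L\le L2^{k_0}\rho^\alpha$. If $\rho=0$, it vanishes. ∎

When there are few variables, a linear bound follows from classical facts.

**Proposition 3.3.** *Let $q\ge n$ or $n=1$. For almost every feasible level $z$ there is $c$ with $\operatorname{dist}(x,G(z))\le c\rho(x,z)$ on $S$.*

*Proof.* We use two consequences of Rademacher's theorem and the area formula [6]. A Lipschitz image of $S$ in $\mathbb R^{n'}$ is null if $n'>n$. If $F:S\to\mathbb R^n$ is Lipschitz, then almost every $a$ is *regular*, meaning that each point of $F^{-1}(a)$ is interior to $S$ and $F$ has an invertible derivative there.

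The first fact settles the case $q>n$. In the other cases it suffices, by compactness, to prove the bound near each $x_0\in S$. This is clear if $x_0\notin G(z)$, because $\rho(\cdot,z)$ is then bounded away from zero near $x_0$. So let $x_0\in G(z)$.

If $q=n$ and $a$ is regular for $h$, then $\|x-x_0\|\le c\|h(x)-a\|$ near $x_0$.

Let $n=1$ and $q=0$. For almost every $b$, each $b_j$ is regular for $g_j$, and $(b_i,b_j)\notin(g_i,g_j)(S)$ for $i\ne j$. Thus at most one constraint is active at $x_0$. An infeasible point $x$ near $x_0$ violates that constraint, say the $j$-th, and
$$\rho(x,z)\ge|g_j(x)-g_j(x_0)|\ge\tfrac12|g_j'(x_0)|\,|x-x_0|.\qquad∎$$

## 4 Images of Continuously Differentiable Maps

The value map depends only on the image of $(f,h,g)$. In this section we describe a class of sets that occur as such images, and we construct the member of this class that we need.

**Definition 4.1.** Let $T$ be a nonempty subset of a finite-dimensional normed space, any two points of which are joined by a polygonal path in $T$ with finitely many segments. Let $d_T$ be the infimum of the lengths of these paths. We call $T$ *$D$-thin* if, for every $\varepsilon\in(0,1]$, it is covered by at most $K\varepsilon^{-D}$ balls of $d_T$-radius $\varepsilon$.

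It is enough to verify this along a geometric sequence of values of $\varepsilon$, with balls of radius $K\varepsilon$.

For a finite word $w$, we write $|w|$ for its length and $w^-$ for the word obtained by deleting its last letter. The next lemma adapts the construction of [11]. Related results for Lipschitz maps are in [2].

**Lemma 4.2.** *If $T$ is $D$-thin with $0<D<n$, then there is a $C^1$ map $\pi$ on $\mathbb R^n$ with $\pi(S)=\overline T$.*

*Proof.* Fix $D'\in(D,n)$. We first arrange a dense subset of $T$ along an interval.

Let $X_0$ consist of one point of $T$. For $k\ge1$, let $X_k\subset T$ be a $2^{-k}$-net for $d_T$ with at most $K2^{kD}$ points. Regard the disjoint union of these sets as a rooted tree, in which each vertex of $X_{k+1}$ has a parent in $X_k$ at distance at most $K2^{-k}$. Give each vertex of $X_k$ the weight $\nu_k=\nu_02^{-kD'}$, where $\nu_0$ makes the total weight one.

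Assign to each vertex $v$ an interval $J_v$ whose length is the total weight of $v$ and its descendants. The root receives $[0,1]$. For $v\in X_k$, the interval $J_v$ consists of an initial piece of length $\nu_k$, followed by the intervals of the children of $v$. Let $s_v$ be the midpoint of the initial piece.

Suppose that $s_v<s_{v'}$, and that the last common ancestor of $v$ and $v'$ lies in $X_k$. Consider the child of this ancestor that leads to $v'$. The first half of its initial piece lies between $s_v$ and $s_{v'}$. Hence $s_{v'}-s_v\ge\nu_{k+1}/2$, while $d_T(v,v')\le K2^{-k}$. Therefore
$$d_T(v,v')\le K|s_v-s_{v'}|^{1/D'}.\tag{4.1}$$

Choose an integer $M$ with $\theta:=2M^{1-n/D'}<1$. Words $w$ of length $l$ in $M^n$ letters index the $M^n$-adic subintervals of $[0,1]$ of length $M^{-nl}$. If the interval of $w$ contains some $s_v$, let $x_w$ be such a vertex $v$. Otherwise put $x_w=x_{w^-}$. By (4.1), the points $x_w$ are dense in $T$, and $d_T(x_{w^-},x_w)\le KM^{-nl/D'}$. Traversing a polygonal path with zero speed at its corners, we obtain a $C^1$ path $\tau_w:[0,1]\to T$ from $x_{w^-}$ to $x_w$ with $\|\tau_w'\|\le KM^{-nl/D'}$.

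Put $Q_\emptyset=S$. Divide $Q_w$ into $M^n$ equal cubes $Q'_{wj}$, and let $Q_{wj}$ be the cube concentric with $Q'_{wj}$ of half its side. For $|w|=l\ge1$, choose a smooth function $\chi_w:\mathbb R^n\to[0,1]$ that equals one on $Q_w$, is supported in the interior of $Q'_w$, and has gradient at most $K(2M)^l$. Define
$$\pi=x_\emptyset+\sum_{l\ge1}\ \sum_{|w|=l}\big(\tau_w\circ\chi_w-x_{w^-}\big).$$
The terms with $|w|=l$ have disjoint supports and $C^1$ norms at most $K\theta^l$. So $\pi$ is $C^1$.

By induction, the $l$-th partial sum takes values in $T$ and equals $x_w$ on $Q_w$ when $|w|=l$. Thus $\pi(S)\subset\overline T$. Later terms vanish on the boundary of $Q_w$, so the compact set $\pi(S)$ contains every $x_w$. Hence $\pi(S)=\overline T$. ∎

Lemma 4.3 shows how many segments can be attached to a thin set.

**Lemma 4.3.** *Let $T$ be $D$-thin with $D>1$, and let $0<\delta<1$. For each $k\ge1$, attach at most $K\delta^{-kD}$ closed segments of length $\delta^k$, each with an endpoint in $T$. The resulting set is $D$-thin, and its closure is the union of $\overline T$ and the segments.*

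*Proof.* Let $\varepsilon=\delta^l$. The segments with $k>l$ lie within path distance $\varepsilon$ of $T$. The others are covered by $\sum_{k\le l}K\delta^{-kD}\delta^{k-l}\le K\varepsilon^{-D}$ balls of radius $\varepsilon$. The last assertion holds because only finitely many segments leave the $\varepsilon$-neighbourhood of $T$. ∎

For a finite or infinite word $w=(i_1,i_2,\dots)$ in the digits $0,\dots,N-1$, put $b_w=\sum_l i_lN^{-l}$. Lemma 4.4 provides efficient values that improve sharply when an inequality is relaxed.

**Lemma 4.4.** *Let $1<s<p$. There are a finite-dimensional subspace $Y_0\subset Y$, an integer $N\ge2$, an $s$-thin set $T_0\subset Y_0\times\mathbb R$ and points $\eta_w\in Y_0$ with the following properties, where $\lambda=N^{-1/s}$.*

*i) For every finite word $w$, the point $P_w=(\eta_w,\ b_w+N^{-|w|})$ lies in $T_0$.*

*ii) For every irrational $b\in(0,1)$ there is $y(b)$ with $(y(b),b)\in\overline{T_0}$, such that $\eta_w\le y(b)-\lambda^{|w|}e$ for every initial segment $w$ of the base $N$ expansion of $b$.*

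*iii) For such $b$, if $(\eta,\beta)\in\overline{T_0}$, $\beta\le b$ and $\eta\le y(b)$, then $\eta=y(b)$.*

*Proof.* Take $Y_0\ni e$ of finite dimension $p_0>s$, and put $C_0=C\cap Y_0$. Since $C_0$ is closed and pointed, some linear functional $\xi$ on $Y_0$ satisfies $\xi(c)\ge\|c\|$ on $C_0$. If $\xi(v)\le0$ and $c\in C_0$, then $\|c\|\le\xi(c-v)\le\|\xi\|\,\|c-v\|$. Hence
$$\operatorname{dist}(v,C_0)\ge\|v\|/(1+\|\xi\|)\qquad\text{whenever }\xi(v)\le0.$$

Put $K_0=1+3\|e\|$. The unit ball of $Y_0$ contains an $\varepsilon$-separated set of at least $\varepsilon^{-p_0}$ points. As $p_0>s$, for large $N$ we have $\lambda\le1/2$, and the ball contains points $c_0,\dots,c_{N-1}$ at mutual distances greater than $(1+\|\xi\|)(K_0+4)\lambda$. Number them so that $\xi(c_i)$ is nonincreasing. Then
$$\operatorname{dist}(c_i-c_j,C_0)>(K_0+4)\lambda\qquad\text{for }j<i.\tag{4.2}$$

For a finite or infinite word put $y_w=\sum_l\lambda^{l-1}c_{i_l}$. If $w'$ extends $w$, then $\|y_{w'}-y_w\|\le2\lambda^{|w|}$. For finite $w$ let $\eta_w=y_w-3\lambda^{|w|}e$. Join $P_{w^-}$ to $P_w$ by two segments: first change the $Y_0$-coordinate, and then lower the real coordinate. Let $T_0$ be the union of these paths. This gives i).

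The $N^k$ paths with $|w|=k$ have length at most $K\lambda^k$. Let $\varepsilon=\lambda^l$. Since $N\lambda>1$, the paths with $k\le l$ are covered by $\sum_{k\le l}KN^k\lambda^{k-l}\le K\varepsilon^{-s}$ balls of radius $\varepsilon$. All other paths lie within path distance $K\varepsilon$ of these. So $T_0$ is $s$-thin.

The closure of $T_0$ is obtained by adding the points $(y_w,b_w)$ with $w$ infinite. Put $N^{-\infty}=\lambda^\infty=0$. Then each $(\eta,\beta)\in\overline{T_0}$ has a word $w$ with
$$\beta\ge b_w+N^{-|w|},\qquad \|\eta-y_w\|\le K_0\lambda^{|w|}.\tag{4.3}$$
Indeed, on the first segment of a path we use the shorter of its two words, and on the second segment the longer.

Let $\omega$ be the expansion of an irrational $b\in(0,1)$, and put $y(b)=y_\omega$. Assertion ii) follows from (2.1).

For iii), let $\beta\le b$ and take $w$ as in (4.3). If $w=\omega$, then $\eta=y(b)$. Suppose that $w\ne\omega$. Every finite initial segment $\omega'$ of $\omega$ satisfies $b<b_{\omega'}+N^{-|\omega'|}$. Hence $w$ is not an initial segment of $\omega$. Moreover, at the first position $l$ where they differ, the digit $j$ of $w$ is smaller than the digit $i$ of $\omega$. We obtain
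$$\|y(b)-\eta-\lambda^{l-1}(c_i-c_j)\|\le(K_0+4)\lambda^l.$$
By (4.2), $y(b)-\eta\notin C$. ∎

## 5 Weak Conjugate Duality of Order $\alpha$

In this section we prove that $1/\kappa$ is the critical order. We then draw conclusions for error bounds and for the dual problem of order one. Throughout, $\kappa$ is given by (1.1), and $1/\infty=0$.

**Theorem 5.1** (Strong Duality at Almost Every Level). *Let $0<\alpha<1/\kappa$, or let $\alpha=\kappa=1$. Put $\psi(r)=r^\alpha$. For every Lipschitz problem on $[0,1]^n$ and almost every feasible level $z$, the problem $(VOP_z)$ is uniformly stable of order $\alpha$, and there is $c\ge0$ with*
$$\phi(z)=\Theta(0,c)=\operatorname{Sup}(D_z^\psi).$$

*Proof.* Suppose that $q\ge n$ or $n=1$. Since $f$ is Lipschitz and $\rho(\cdot,z)$ is bounded, Proposition 3.3 and Lemma 2.3 give the result for every $\alpha\le1$. In the other cases with $\alpha<1/\kappa$, use Proposition 3.2 and Lemma 2.3.

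There remains the case $\alpha=p=1$, $q=0$, which is due to Clarke [5]. Identify $(Y,C)$ with $(\mathbb R,\mathbb R_+)$ and put $v(b)=\min f(G(b))$. This function is lower semicontinuous, bounded on the feasible levels, and nonincreasing on lines parallel to $\mathbf 1$. By the theorems of Lebesgue and Fubini, for almost every feasible $b$ there is $c$ with $v(b)-v(b+r\mathbf 1)\le cr$ for all $r\ge0$. As $f(x)\ge v(b+\rho(x,b)\mathbf 1)$, Lemma 2.3 ii) applies. ∎

Theorem 5.2 shows that the threshold cannot be raised, whatever the ordering cone.

**Theorem 5.2** (Sharpness). *Fix $n,q,m$ and $(Y,C)$. Let $\psi(r)=r^\alpha$ with $1/\kappa<\alpha\le1$, or let $2\le q<n$ and let $\psi$ be any modulus. Then there is a $C^1$ problem on $[0,1]^n$ such that, for almost every $z\in(0,1)^{q+m}$, the problem $(VOP_z)$ has an efficient value that belongs to no set $\Theta(V,c)$. In particular, $(VOP_z)$ is not $\psi$-stable.*

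*Proof.* By Lemma 2.3 i), it suffices to verify the hypotheses of Lemma 2.4. Components of $g$ that are not specified below are identically zero.

*Case 1: $q=0$.* Choose $s$ with $1/\alpha<s<\min\{n,p\}$, and take $T_0$ from Lemma 4.4. By Lemma 4.2 there is a $C^1$ map $(f,g_1)$ from $S$ onto $\overline{T_0}$.

Let $b_1$ be irrational. Then $y(b_1)$ is an efficient value. Let $w$ consist of the first $k$ digits of $b_1$. Raising $b_1$ by $N^{-k}=\lambda^{ks}$ makes a preimage of $P_w$ feasible. Its objective value is at most $y(b_1)-\lambda^ke$. Since $s\alpha>1$, Lemma 2.4 applies.

*Case 2: $q=1$ and $\alpha>1/n$.* Choose $D$ with $1/\alpha<D<n$. To the segment $\{0\}\times[0,1]$ attach the segments
$$[-2^{-k/D},0]\times\{j2^{-k}\},\qquad k\ge1,\quad 0\le j\le2^k.$$
By Lemmas 4.3 and 4.2, the union is the image of $S$ under a $C^1$ map $(f_0,h)$. Put $f=f_0e$.

For irrational $a$, the only feasible value is $0$. Changing $a$ by at most $2^{-k}$ makes the value $-2^{-k/D}e$ feasible. Since $\alpha>1/D$, Lemma 2.4 applies.

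*Case 3: $q=1$ and $\alpha\le1/n$.* Now $m\ge1$ and $\kappa=d(n-1)$, where $d=\min\{n-1,p\}\ge2$. Choose $s$ and $D$ with
$$1<s<d,\qquad s+1<D<n,\qquad \alpha s(D-1)>1.$$
Take $T_0$ from Lemma 4.4. The set $T_0\times[0,1]$ is $(s+1)$-thin, and hence $D$-thin. Put $M_k=\lceil N^{k(D-1)}\rceil$, and attach the segments
$$\{\eta_w\}\times[b_w,\ b_w+N^{-k}]\times\{j/M_k\},\qquad |w|=k\ge1,\quad 0\le j\le M_k.\tag{5.1}$$
For each $k$ there are at most $3N^{kD}$ of them, and they have length $N^{-k}$. By Lemmas 4.3 and 4.2, there is a $C^1$ map $(f,g_1,h)$ from $S$ onto the union of $\overline{T_0}\times[0,1]$ and the segments (5.1).

Let $a$ and $b_1$ be irrational. No segment (5.1) has last coordinate $a$, so $y(b_1)$ is an efficient value by Lemma 4.4. Let $w$ consist of the first $k$ digits of $b_1$. Keep $b$ fixed, and move $a$ to the nearest number $j/M_k$. This perturbation has norm at most
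$$1/M_k\le\lambda^{ks(D-1)}.$$
Since $b_w\le b_1$, it makes the value $\eta_w\le y(b_1)-\lambda^ke$ feasible. As $\alpha s(D-1)>1$, Lemma 2.4 applies.

*Case 4: $2\le q<n$.* Let $\Lambda_j$ be the set of vertices, and $\Gamma_j$ the union of the one-dimensional edges, of the dyadic cubes of side $2^{-j}$ in $[0,1]^q$. Choose $j_k\ge k$ with $2^{-j_k}+\psi(2^{-j_k})\le4^{-k}$. Put
$$T=\big(\{0\}\times[0,1]^q\big)\cup\bigcup_{k\ge1}T^k,\qquad T^k=\big(\{-2^{-k}\}\times\Gamma_{j_k}\big)\cup\big([-2^{-k},0]\times\Lambda_k\big).$$
This set is compact and polygonally connected.

For all $j$ and $l$, every point of $\Gamma_j$ is joined within $\Gamma_j$ to $\Lambda_l\cap\Gamma_j$ by a path of length at most $(q+1)2^{-l}$. Let $\varepsilon=2^{-l}$. The sets $T^k$ with $k>l$ therefore lie within path distance $K\varepsilon$ of $\{0\}\times[0,1]^q$. Each $T^k$ with $k\le l$ is covered by $K2^{lq}+K2^{kq}2^{l-k}\le K\varepsilon^{-q}$ balls of $d_T$-radius $K\varepsilon$. Thus $K(l+1)\varepsilon^{-q}$ balls cover $T$, and $T$ is $D$-thin for every $D\in(q,n)$.

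Take a $C^1$ map $(f_0,h)$ from $S$ onto $T$, and put $f=f_0e$. The set $\bigcup_j\Gamma_j$ is null because $q\ge2$. For $a$ outside it, the only feasible value is $0$. Changing $a$ by at most $2^{-j_k}$ makes $-2^{-k}e$ feasible, and Lemma 2.4 applies. ∎

Corollary 5.3 determines when the stability hypothesis of [12] holds automatically for perturbations of the right-hand side.

**Corollary 5.3.** *Fix $n,q,m$ and $(Y,C)$. There is a vectorial norm on $Z$ for which every Lipschitz problem is stable, in the sense of [12], at almost every feasible level if and only if $n=1$, or $q\ge n$, or $(p,q)=(1,0)$.*

*Proof.* These are exactly the cases with $\kappa=1$, and then Theorem 5.1 applies to the vectorial norm $\|u\|e$. By the triangle inequality and (2.1), every vectorial norm on $Z$ is at most $K\|u\|e$. Stability for it therefore implies stability of order one. If $\kappa>1$, Theorem 5.2 gives a counterexample. ∎

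The next corollary involves the constraints alone. Put $\kappa_0=\kappa(n,n,q,m)$. Thus $\kappa_0=n$ if $q=0$ or $(q,m)=(1,0)$, and $\kappa_0=\max\{n,(n-1)^2\}$ if $q=1$ and $m\ge1$.

**Corollary 5.4.** *If $0<\alpha<1/\kappa_0$, or $\alpha=\kappa_0=1$, then every Lipschitz system on $S=[0,1]^n$ has, at almost every feasible level $z$, an error bound*
$$\operatorname{dist}(x,G(z))\le c(z)\,\rho(x,z)^\alpha\qquad\text{for all }x\in S.$$
*If $1/\kappa_0<\alpha\le1$, this fails almost everywhere in $(0,1)^{q+m}$ for some $C^1$ system. If $2\le q<n$, the same failure occurs for any prescribed modulus in place of $r^\alpha$.*

*Proof.* For the first assertion use Proposition 3.2 with $f(x)=x$, or Proposition 3.3. An error bound implies stability for every Lipschitz objective, by Lemma 2.3. So the other assertions follow from Theorem 5.2 with $Y=\mathbb R^n$. ∎

The number $\kappa$ also governs the convergence of the dual of order one. Let $\operatorname{gap}_z(c)$ be the least $\tau\ge0$ such that
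$$f(x)+\big(c\rho(x,z)+\tau\big)e\not<y\qquad\text{for all }x\in S,\ y\in\phi(z).$$
For $\psi(r)=r$, this is the smallest shift along $e$ after which $\Theta(0,c)$ has no point below $\phi(z)$.

**Corollary 5.5.** *Let $1<\kappa<\infty$. If $0<\beta<1/(\kappa-1)$, then every Lipschitz problem satisfies $\operatorname{gap}_z(c)=O(c^{-\beta})$ as $c\to\infty$, at almost every feasible level. If $\beta>1/(\kappa-1)$, this fails on a set of positive measure for some $C^1$ problem.*

*Proof.* Put $\alpha=\beta/(1+\beta)$. The gap is bounded, so the stated decay means that $\operatorname{gap}_z(c)\le Hc^{-\beta}$ for some $H>0$ and all $c>0$. For $\rho>0$,
$$\min_{c>0}\,(c\rho+Hc^{-\beta})=K_\beta H^{1-\alpha}\rho^\alpha,$$
where $K_\beta>0$ depends only on $\beta$. Hence the decay is equivalent to uniform stability of order $\alpha$. Now apply Theorems 5.1 and 5.2. ∎

## 6 An Integral Test for Inequality Constraints

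In this section $q=0$. We characterize the moduli that give an error bound for all systems. The test has the same form as Khintchine's test in Diophantine approximation. Its necessity is shown by one example, which does not depend on the modulus.

**Theorem 6.1.** *Let $n\ge2$, $m\ge1$, $q=0$, and let $\psi$ be a modulus. The following are equivalent.*

*i) $\int_0^1\psi(r)^{-n}\,dr<\infty$.*

*ii) For every function $g:S\to\mathbb R^m$, continuous or not, and almost every feasible $b$, there is $c$ with $\operatorname{dist}(x,G(b))\le c\psi(\rho(x,b))$ on $S$.*

*iii) Every Lipschitz problem with $Y=\mathbb R^{n+1}$ and $C=\mathbb R^{n+1}_+$ is uniformly $\psi$-stable at almost every feasible level.*

*Proof.* Put $r_k=\max\{r\in[0,1]:\psi(r)\le2^{-k}\}$. Then
$$\sum_{k\ge0}2^{kn}r_k=\int_0^1\sum_{k\ge0:\ 2^k\le1/\psi(r)}2^{kn}\,dr.\tag{6.1}$$
Near $r=0$ the integrand is comparable to $\psi(r)^{-n}$. So the series converges if and only if i) holds.

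Assume i). For a dyadic cube $Q$ of side $2^{-k}$, let $U=g(Q)+\mathbb R^m_+$. Suppose that some $x\in Q$ has $\rho(x,b)\le r_k$ and $\operatorname{dist}(x,G(b))>2^{-k}$. Then $b$ lies in the closed set $(\overline U-r_k\mathbf 1)\setminus\operatorname{int}U$. This set meets every line $s\mapsto\zeta+s\mathbf 1$ in a parameter set of diameter at most $r_k$. Summing over $Q$, we see that the levels of this kind in a fixed bounded set have outer measure at most $K2^{kn}r_k$.

By the Borel–Cantelli lemma, for almost every $b$ and all large $k$, the inequality $\rho(x,b)\le r_k$ implies $\operatorname{dist}(x,G(b))\le2^{-k}$. For small $\rho=\rho(x,b)>0$, choose $k$ with $2^{-k-1}<\psi(\rho)\le2^{-k}$. This gives $\operatorname{dist}(x,G(b))\le2\psi(\rho)$. For the remaining $x$, the distance is at most one when $b$ is feasible. Thus ii) holds.

Lemma 2.3 shows that ii) implies iii). Example 6.2 below shows that iii) implies i). ∎

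We use the following theorem of Philipp [14]. If $N\ge2$ is an integer and $I_k\subset[0,1)$ are intervals with $\sum_k|I_k|=\infty$, then for almost every $b$ the fractional part of $N^kb$ lies in $I_k$ for infinitely many $k$.

**Example 6.2.** Suppose that the integral in i) diverges. We may take $m=1$, since further constraints can be identically zero. Put $N=2^n$ and $\ell_k=2^{-k-1}(k+2)/(k+1)$. Start from $Q_\emptyset=S$. In each cube $Q_w$ with $|w|=k$, which has side $\ell_k$, take the $N$ corner cubes $Q_{w0},\dots,Q_{w(N-1)}$ of side $\ell_{k+1}$. The gaps between them have width
$$\ell_k-2\ell_{k+1}=\frac{2^{-k-1}}{(k+1)(k+2)}.$$

Let $x_w$ be the centre of $Q_w$. If the longest common initial segment of two distinct words $w,w'$ has length $k$, then $|b_w-b_{w'}|\le2^{-nk}$, and $\|x_w-x_{w'}\|$ is at least half of this gap. Since $n\ge2$, there is $L_0$ with $|b_w-b_{w'}|\le L_0\|x_w-x_{w'}\|$ for all finite words. Define the Lipschitz function
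$$g(x)=\inf_w\big(b_w+2L_0\|x-x_w\|\big).$$
Every $b\in(0,1)$ is feasible, because $g(x_\emptyset)=0$.

We claim that $g(x)\ge b_w$ if $\|x-x_w\|\le\ell_k/4$, where $k=|w|$. If $w'$ extends $w$, then $b_{w'}\ge b_w$. For any other $w'$ we have $x_{w'}\notin Q_w$. Hence $2\|x-x_{w'}\|\ge\|x_w-x_{w'}\|$, and again $b_{w'}+2L_0\|x-x_{w'}\|\ge b_w$. This proves the claim. Consequently, if $|w|=k$ and $0<b_w-b\le r$, then
$$\rho(x_w,b)\le r,\qquad \operatorname{dist}(x_w,G(b))\ge2^{-k-3}.\tag{6.2}$$

The series (6.1) diverges for each modulus $M\psi$, $M\in\mathbb N$. Take consecutive finite ranges of indices such that the $M$-th series contributes at least one on the $M$-th range. This yields numbers $r'_k>0$ with
$$\sum_kN^kr'_k=\infty,\qquad 2^k\psi(r'_k)\to0.$$
Apply Philipp's theorem to $I_k=[1-\min\{1,N^kr'_k\},\,1)$. For almost every $b\in(0,1)$ there are infinitely many $k$ for which some word of length $k$ satisfies $0<b_w-b\le r'_k$. By (6.2), no error bound with modulus $\psi$ holds at these levels.

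Finally, let $f(x)=(x_1,\dots,x_n,-x_1-\dots-x_n)$ and $e=\mathbf 1$. Suppose that $(VOP_b)$ is uniformly $\psi$-stable with constant $c$. Given $x\in S$, put $\tau=c\psi(\rho(x,b))$. Then $f(x)+\tau e\notin B(\phi(b))$, so this point lies in the closed set $f(G(b))+C$. Hence some $x'\in G(b)$ satisfies $x'_i-x_i\le\tau$ for all $i$, and $\sum_i(x_i-x'_i)\le\tau$. These inequalities give $\|x-x'\|\le n\tau$, which is an error bound with modulus $\psi$. So uniform $\psi$-stability fails for almost every $b\in(0,1)$.

In particular, a modulus equal to $r^{1/n}(\log(1/r))^\beta$ near zero satisfies the conditions of Theorem 6.1 exactly when $\beta>1/n$.

## 7 Concluding Remarks

For Lipschitz vector problems on a cube, formula (1.1) gives the critical order of the augmenting term for dual attainment at almost every feasible right-hand side. No convexity or constraint qualification is needed below this order, and $C^1$ data do not raise it. The duality theorem extends by composition to Lipschitz images of the cube, including all compact convex subsets of $\mathbb R^n$.

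Two questions are not settled here. When $1<\kappa<\infty$, Theorems 5.1 and 5.2 do not cover $\alpha=1/\kappa$. Theorem 6.1 shows that uniform stability can fail at this order. We have also not determined the critical order for data whose smoothness lies between $C^1$ and that required by Sard's theorem.
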